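# Design Balance and the Accuracy of Parametric Bootstrap AIC Penalties in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The criteria AICb1 and AICb2 replace Akaike's penalty $2k$ by bootstrap estimates of the bias adjustment. We ask when the parametric bootstrap estimates are more accurate than $2k$. We treat Gaussian linear mixed models with $m$ cases of finitely many design types, a fixed number of parameters, an interior covariance parameter, and no Monte Carlo error. The answer depends on whether the covariance family has zero mean curvature. If it does, and the model is correct, the AICb1 penalty has error $O_p(m^{-3/2})$, against order $m^{-1}$ for $2k$, and AICb2 penalizes more than AICb1 with probability tending to one. If it does not, then at almost every parameter value both penalties have errors of order $m^{-1/2}$. The two criteria then also fail to be equivalent under some misspecified covariances. We prove that zero mean curvature forces a form of balance. For unstructured random effects, with at least one $Z_i$ of full column rank, it holds exactly when all nonzero matrices $Z_i'R_i^{-1}Z_i$ coincide. A modified penalty has error $O_p(m^{-3/2})$ under a correct model whether or not the design is balanced.

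*Key words:* AIC, mean curvature, observed information, parametric bootstrap, unbalanced design

## 1. Introduction

Akaike's (1973) criterion corrects the maximized log likelihood for its optimism by adding twice the number of parameters. This correction is right only to first order. Exact corrections are available for normal regression (Sugiura, 1978; Hurvich and Tsai, 1989) and multivariate regression (Bedrick and Tsai, 1994). In other settings the bootstrap offers a substitute.

Two bootstrap penalties are in common use. One derives from Efron (1983), and the other from Cavanaugh and Shumway (1997). Shibata (1997) showed that they are equivalent to first order for independent data, under regularity conditions. Shang and Cavanaugh (2008) carried them to linear mixed models under the names AICb1 and AICb2; see also the review of Müller, Scealy, and Welsh (2013). In their parametric bootstrap simulations, AICb1 was less biased than AIC and AICb2 penalized more heavily than AICb1. They also argued that the two criteria remain equivalent for misspecified candidates.

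Every case in those simulations had three observations. Does this balance matter? We show that it decides all three matters: whether the bootstrap penalty is asymptotically more accurate than $2k$, whether the two penalties are ordered, and whether they stay equivalent under misspecification. The cause is a term in both penalties that is linear in the residual covariance. Its leading coefficient is the mean curvature of the covariance family. Our main structural result, Theorem 4, shows that this curvature can vanish identically only if the error variance splits off from the model, which forces balance.

Higher-order properties of information criteria have been studied by Konishi and Kitagawa (1996) and Ogasawara (2016). Seghouane (2010) analyzed the bootstrap penalties for linear regression, where the curvature is zero. The link between curvature and observed information is due to Efron (1975), Efron and Hinkley (1978), and Amari (1982). The covariance families whose entire second fundamental form vanishes are the quadratic subspaces, or Jordan algebras, of Seely (1971) and Jensen (1988). Vanishing mean curvature is a strictly weaker condition. To our knowledge, neither its role in the bootstrap criteria nor the resulting description of mixed model designs has been published.

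Section 2 defines the penalties and the curvature. Section 3 determines the accuracy of the penalties, and Section 4 describes the designs with zero mean curvature. Section 5 concludes. The proofs are in the Appendix.

## 2. The Bootstrap Penalties and the Mean Curvature

For $i=1,\dots,m$, consider independent responses
$$y_i\sim N(X_i\beta,\;Z_iDZ_i'+\sigma^2R_i).\tag{2.1}$$
Here $Z_i$ is $n_i\times q$, and $R_i$ is known and positive definite. The matrix $D$ is a positive semidefinite member of a linear space $\mathcal D$ of symmetric matrices that contains a positive definite matrix. We call $D$ *unstructured* when $\mathcal D$ contains all symmetric matrices, as in Shang and Cavanaugh (2008). Let $Y$ and $X$ be the stacked responses and regressors, with $N=\sum n_i$ rows. The following is assumed throughout.

**Assumption 1**

(i) The pair $(Z_i,R_i)$ takes finitely many values $(Z_t,R_t)$, called types. Type $t$ occurs $m_t=w_tm+O(1)$ times, where $w_t>0$.

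(ii) At least one type has $n_t>\operatorname{rank}Z_t$.

(iii) $X$ is nonrandom with full column rank $p+1$, and $p$ is fixed.

(iv) The likelihood is maximized over all $\beta$ and over a fixed compact set $\Psi$ of positive definite covariances of the form (2.1). The set $\Psi$ has nonempty interior in the space $\mathcal L$ below. Ties are broken by a measurable rule that is an even function of the least squares residual.

Let $\mathcal S$ be the space of tuples $A=(A_t)$ of symmetric $n_t\times n_t$ matrices. Products and inverses are taken type by type. We also identify a tuple with the $N\times N$ block diagonal matrix having $A_t$ in the position of each case of type $t$. Define
$$\mathcal L=\{(Z_tDZ_t'+sR_t)_t:\ D\in\mathcal D,\ s\in\mathbb R\},\qquad \kappa=\dim\mathcal L,\qquad k=p+1+\kappa .$$

Write $\theta=(\beta,V)$ with $V\in\Psi$, and put
$$\ell(\theta\mid Y)=\log|V|+(Y-X\beta)'V^{-1}(Y-X\beta),\qquad d(\theta',\theta)=E_\theta\,\ell(\theta'\mid Y).$$
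For the maximum likelihood estimator $\hat\theta$, let
$$\mathrm{KL}=d(\hat\theta,\theta)-d(\theta,\theta),\qquad \mathrm{LR}=\ell(\theta\mid Y)-\ell(\hat\theta\mid Y),$$
$$B(V)=E_\theta(\mathrm{KL}+\mathrm{LR}),\qquad \Gamma(V)=E_\theta(\mathrm{KL}-\mathrm{LR}).$$
Neither expectation depends on $\beta$. The quantity $B(V)$ is the bias adjustment that a penalty is meant to estimate.

Let $Y^*$ be drawn from the fitted model, with estimator $\hat\theta^*$. The penalties of AICb1 and AICb2 are
$$\mathrm{b1}=E_*\{\ell(\hat\theta^*\mid Y)-\ell(\hat\theta^*\mid Y^*)\},\qquad
\mathrm{b2}=2E_*\{\ell(\hat\theta^*\mid Y)-\ell(\hat\theta\mid Y)\}.$$

To define the curvature, put $\tau(A)=\sum_tw_t\operatorname{tr}A_t$. For positive definite $V\in\mathcal L$, let
$$\langle A,A'\rangle_V=\tau(V^{-1}AV^{-1}A'),$$
which is proportional to the Fisher metric. Take an orthonormal basis $A_1,\dots,A_\kappa$ of $\mathcal L$ for this inner product, and set
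$$H(V)=\sum_aA_aV^{-1}A_a.\tag{2.2}$$
This does not depend on the basis. Let $H^\perp(V)$ be its component orthogonal to $\mathcal L$. Up to a constant factor, $H^\perp$ is the mean curvature vector of the model in the positive definite cone of $\mathcal S$.

We call the design, or the space $\mathcal L$, **minimal** if $H(V)\in\mathcal L$ for every positive definite $V\in\mathcal L$. The same definition applies to any linear space of tuples containing a positive definite element. Minimality is preserved by congruences $A_t\mapsto T_tA_tT_t'$ with $T_t$ invertible. Since $H^\perp$ is a rational function, it is either identically zero or nonzero almost everywhere.

## 3. Accuracy of the Penalties

Fix $V$ and regard $V^{-1/2}\mathcal LV^{-1/2}$ as a space of $N\times N$ matrices, with the trace inner product and its norm $|\cdot|$. Let $C_1,\dots,C_\kappa$ be an orthonormal basis of this space, $\pi$ the orthogonal projection onto it, and $\pi^\perp$ the complementary projection. Let $P$ project onto the columns of $V^{-1/2}X$, and let $P^\perp=I-P$. With $\tilde H=\sum C_a^2$ and $A\circ A'=(AA'+A'A)/2$, define
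$$a_1=|\tilde H|^2,\qquad a_2=\sum_{a,b}|\pi(C_a\circ C_b)|^2,\qquad a_3=\sum_{a,b}|\pi^\perp(C_a\circ C_b)|^2,$$
$$a_4=|\pi P|^2,\qquad a_5=\operatorname{tr}(P\tilde H),\qquad a_6=\sum_a|P^\perp C_aP|^2 .$$
All six are nonnegative. Put
$$c_1=4a_1+16a_3+2a_4+6a_5+6a_6,\qquad c_2=2a_1+\tfrac43a_2+12a_3+a_4+4a_5+4a_6 .$$
Finally, let $\hat S_t$ be the average of $(y_i-X_i\hat\beta)(y_i-X_i\hat\beta)'$ over the cases of type $t$.

**Theorem 1.** *Let $\Psi_0$ be a compact subset of the interior of $\Psi$. For every data set with $\hat V\in\Psi_0$,*
$$\mathrm{b1}=B(\hat V)+\eta,\qquad \mathrm{b2}=B(\hat V)+\Gamma(\hat V)+2\eta,\tag{3.1}$$
*where, uniformly over such data sets,*
$$\eta=2\langle H^\perp(\hat V),\hat S-\hat V\rangle_{\hat V}+O(m^{-1}\|\hat S-\hat V\|).\tag{3.2}$$
*Moreover, uniformly on $\Psi_0$,*
$$B=2k+c_1+O(m^{-3/2}),\qquad \Gamma=c_2+O(m^{-3/2}).\tag{3.3}$$
*The functions $mc_1$ and $mc_2$ are bounded, bounded away from zero, and Lipschitz on $\Psi_0$, uniformly in $m$ and $X$.*

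As a check, in ordinary regression with $j$ coefficients we get $c_1=2(j+1)(j+2)/N$. This agrees with the expansion of the AICc penalty $2(j+1)N/(N-j-2)$.

**Theorem 2.** *Suppose that (2.1) holds with $V_o$ in the interior of $\Psi$, and write $B_o=B(V_o)$. Then $B_o-2k$ is positive and of exact order $m^{-1}$.*

*(i) If the design is minimal, then*
$$\mathrm{b1}-B_o=O_p(m^{-3/2}),\qquad \Pr(2k<\mathrm{b1}<\mathrm{b2})\to1 .$$

*(ii) If the design is not minimal, then $H^\perp(V_o)\neq0$ for almost every $V_o$. At every such $V_o$,*
$$\sqrt m\,(\mathrm{b1}-B_o,\ \mathrm{b2}-B_o)\to(\zeta,2\zeta)\ \text{in distribution},\qquad \zeta\sim N\big(0,\,8\|H^\perp(V_o)\|_{V_o}^2\big).$$
*Consequently,*
$$\Pr\big(|2k-B_o|<|\mathrm{b1}-B_o|<|\mathrm{b2}-B_o|\big)\to1,\qquad \Pr(\mathrm{b2}<\mathrm{b1}<2k)\to\tfrac12 .$$

*(iii) For every design, both $2k+c_1(\hat V)$ and*
$$\mathrm{b0}=E_*\{d(\hat\theta^*,\hat\theta)-\ell(\hat\theta^*\mid Y^*)\}=B(\hat V)$$
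*equal $B_o+O_p(m^{-3/2})$.*

The penalty b0 uses the same replicates as b1, because $d$ has a closed form. The idea of simulating the bias adjustment directly appears in Hurvich, Shumway, and Tsai (1990). Part (iii) shows that doing so at $\hat\theta$ removes the curvature term.

Under misspecification, the curvature term need not tend to zero.

**Theorem 3.** *Suppose that the $y_i$ are independent $N(X_i\beta_o,S_t)$, where $t$ is the type of case $i$ and $S=(S_t)$ is positive definite. Suppose that $\sum_tw_t\{\log|V_t|+\operatorname{tr}(V_t^{-1}S_t)\}$ has a unique minimizer $\bar V$ in $\Psi$, and that $\bar V$ is interior. Then, in probability,*
$$\mathrm{b1}\to2k+\bar\eta,\qquad \mathrm{b2}\to2k+2\bar\eta,\qquad\text{where }\ \bar\eta=2\langle H^\perp(\bar V),S-\bar V\rangle_{\bar V}.$$
*We have $\mathrm{b2}-\mathrm{b1}\to0$ for all such $S$ if and only if the design is minimal.*

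Thus the equivalence asserted by Shang and Cavanaugh (2008) needs a qualification for the parametric bootstrap. Their verification of their Assumption 4 differentiates the identity $E_*\ell(\theta\mid Y^*)=\ell(\theta\mid Y)$. For parametric resampling, that identity is established only at $\theta=\hat\theta$.

## 4. Description of the Minimal Designs

### 4.1 General Covariance Structures

Let $M_t=Z_t'R_t^{-1}Z_t$ and $d_t=\operatorname{rank}M_t$. Write $M_t=F_t'F_t$, where $F_t$ is $d_t\times q$ and the same factor is used for equal $M_t$. The random effects alone generate the space
$$\mathcal U=\{(F_tDF_t')_t:\ D\in\mathcal D\}.$$

**Theorem 4.** *The design is minimal if and only if $\mathcal U$ is minimal and there is a single $G\in\mathcal D$ such that*
$$M_tGM_t=M_t\quad\text{for every type }t.\tag{4.1}$$

Condition (4.1) is the promised form of balance. It holds no matter how the curvature of the random effects interacts with that of the errors: the two can never cancel identically.

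If every $Z_t$ has rank $q$, the theorem says that minimality holds exactly when the $M_t$ have a common value $M$, $M^{-1}\in\mathcal D$, and $\mathcal D$ is minimal. For example, take an uncorrelated random intercept and slope with $R_i=I$, and the same measurement times, not all equal, for all cases. This design is minimal exactly when the times sum to zero.

### 4.2 Unstructured Random Effects

**Theorem 5.** *Let $D$ be unstructured.*

*(i) If some $Z_t$ has rank $q$, the design is minimal if and only if all nonzero $M_t$ are equal.*

*(ii) For arbitrary types, and for all proportions $w$ outside a Lebesgue null set depending on the types, the design is minimal if and only if the blocks $F_tDF_t'$ belonging to distinct nonzero $M_t$ can be prescribed independently by the choice of a symmetric $D$.*

The exceptional set in (ii) can be nonempty. With two types having $M_1=\operatorname{diag}(1,1,0)$ and $M_2=\operatorname{diag}(1,0,1)$, the proof shows that the design is minimal exactly when $w_1=w_2$. This family is not a quadratic subspace.

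### 4.3 The Random Intercept Model

Let $V_t=\sigma_\tau^2\mathbf 1\mathbf 1'+\sigma^2I$ and $\bar n=\sum w_tn_t$. Consider the distribution that puts mass $w_t/\bar n$ at $n_t/(\sigma^2+n_t\sigma_\tau^2)$ and the remaining mass at zero. Let $x$ be its standardized version.

After whitening and diagonalizing, $\mathcal L$ is spanned by $1$ and $x$, and $H=(1+x^2)/\bar n$. Hence
$$\|H^\perp\|_V^2=\frac{Ex^4-(Ex^3)^2-1}{\bar n}.$$
The numerator is the gap in Pearson's inequality between kurtosis and skewness. It vanishes only for a two-point distribution, that is, only when all $n_t$ are equal.

The simulations of Shang and Cavanaugh (2008) therefore fall under Theorem 2(i). This accounts asymptotically for the ordering of the penalties they observed for correctly specified and overfit models. If two different cluster sizes occur in positive proportions, Theorem 2(ii) applies at every interior parameter value.

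## 5. Conclusion and Further Directions

Within our setting, one property of the design decides whether the parametric AICb1 penalty is asymptotically more accurate than $2k$. The same property decides whether AICb2 reliably penalizes more than AICb1, and whether the two remain equivalent under misspecified covariances. For the usual random coefficient models, that property is balance. The penalties b0 and $2k+c_1(\hat V)$ attain the higher accuracy without it.

These are asymptotic results about penalties, and they do not rank the selection frequencies of the criteria. When the imbalance is mild or $p$ is large, $m$ may have to be large before $\eta$ dominates $c_1$. We have also excluded Monte Carlo error and boundary parameters, at which $2k$ is already biased to first order (Greven and Kneib, 2010). Theorem 4 reduces every design to its space $\mathcal U$. We have not classified the minimal $\mathcal U$ for all structured $\mathcal D$, or for all the exceptional proportions in Theorem 5(ii).

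## Appendix

We first prove the results of Section 3.

**Lemma 1**

*The expansions (3.3) hold. Also, uniformly for $V\in\Psi_0$ and in operator norm,*
$$E_V(V^{1/2}\hat V^{-1}V^{1/2})=A+2\tilde H+O(m^{-2})\quad\text{for some }A\in V^{-1/2}\mathcal LV^{-1/2}.\tag{A.1}$$

**Proof:**

Whiten the model so that $V=I$, $X'X=I$, and the error vector $\varepsilon$ is standard normal. Put $h=m^{-1/2}$. For random quantities, $O(h^j)$ denotes a bound in every $L^r$ norm with $r<\infty$, uniform in $V$ and $X$. Matrices are measured by $|\cdot|$. The space $\mathcal S$ has fixed dimension, and $\|A\|_{\rm op}\le Ch|A|$ on it. Hence the trace of a product of $j\geq2$ bounded elements of $\mathcal S$ is $O(h^{j-2})$.

*Localization.* Let $\Delta=\hat V-I$ and $K=\hat V^{-1}$. The inequality $\ell(\hat\theta\mid Y)\le\ell(\theta\mid Y)$ gives
$$\log|I+\Delta|+\operatorname{tr}(K-I)\le-\operatorname{tr}\{(K-I)(\varepsilon\varepsilon'-I)\}+C|X'K\varepsilon|^2 .$$
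By compactness of $\Psi$, the left side is at least $c|\Delta|^2$, while the right side is at most $O(1)|\Delta|+O(1)$. Thus $\Delta=O(1)$.

It follows that $\hat V$ is interior except on an event whose probability is smaller than every power of $h$. All variables below have moments bounded by powers of $m$, so this event can be absorbed into the remainders.

*Expansion of the estimator.* Put $u=X'\varepsilon$ and $z=P^\perp\varepsilon$. The estimator $\hat V$ is a function of $z$, which is independent of $u$. We have
$$\hat\beta-\beta=u+v,\qquad v=(X'KX)^{-1}X'(K-I)z,$$
and the residual vector is $z-Xv$. Expanding in a basis of $\mathcal S$ shows that $\sup\{|X'Az|:A\in\mathcal S,\ |A|\le1\}=O(h)$. In particular, $v=O(h)$.

Write the projection of $zz'-I$ onto $\mathcal S$ as $x+\nu$, with $\pi x=x$ and $\pi\nu=0$. Then $\hat S-I=x+\nu+O(h^2)$. With $\Xi=\hat S-\hat V$, the likelihood equation is $\pi(K\Xi K)=0$. Expanding $K$ gives
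$$\pi\Xi=2\pi(\Delta\circ\Xi)-\pi(\Delta^2\Xi+\Delta\Xi\Delta+\Xi\Delta^2)+O(h^3).\tag{A.2}$$
Hence $\Delta=x+O(h)$ and $v=-X'xz+O(h^2)$. It follows that $\pi(\hat S-I)=x+\tilde x+O(h^3)$, where $\tilde x=2\sum_a(z'xPC_az)C_a$.

Let $TA=2\pi(A\circ\nu)$. This is a self-adjoint operator of size $O(h)$ on the range of $\pi$. Iterating (A.2) gives
$$\Xi=\nu+Tx+O(h^2),\qquad \Delta=x-Tx+T^2x+\tilde x+\chi+O(h^3).\tag{A.3}$$
Here $\chi$ is quadratic in $x$ and linear in $\nu$, with coefficients of order $h^2$.

*Moments.* For bounded elements of $\mathcal S$, the forms $z'Az-\operatorname{tr}A$ have means $-\operatorname{tr}(PA)$ and covariances
$$2\operatorname{tr}(AP^\perp A'P^\perp)=2\operatorname{tr}(AA')+O(h^2).$$
Their third cumulants are $8\operatorname{tr}(AA'A'')+O(h^3)$, and their fourth cumulants are $O(h^2)$. In particular, a term that is cubic in $x$ and linear in $\nu$, with coefficients of order $h^2$, has expectation $O(h^3)$.

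Write $a_5'=\operatorname{tr}(P\,\pi\tilde H)$ and $a_5''=a_5-a_5'$, and let $\simeq$ denote equality up to $O(h^3)$. The cumulants give
$$\begin{aligned}
E|x|^2&=2\kappa+a_4-2a_5-2a_6,& E\operatorname{tr}x^3&\simeq8a_2-6a_5',\\
E\operatorname{tr}x^4&\simeq4a_1+8a_2+8a_3,& E\operatorname{tr}(x^2\nu)&\simeq8a_3-2a_5'',\\
E|Tx|^2&\simeq16a_3,& E|v|^2&\simeq E|X'xz|^2\simeq2a_6 .
\end{aligned}$$
For the last formula, write $x=\sum x_aC_a$, so that $|X'xz|^2=\sum x_ax_b\,z'C_aPC_bz$. The quadratic form $z'C_aPC_bz$ has bounded rank and norm $O(h^2)$. Its joint cumulants with one or two of the $x_a$ are therefore $O(h^3)$.

Now $\operatorname{tr}(x\,Tx)=2\operatorname{tr}(x^2\nu)$ and $\operatorname{tr}(x\tilde x)=2|X'xz|^2$. Also, $E\Delta=-\pi P+O(h^2)$. Thus (A.3) yields
$$\begin{aligned}
E\operatorname{tr}\Delta^2&\simeq E\{|x|^2-4\operatorname{tr}(x^2\nu)+3|Tx|^2+4|X'xz|^2\}\\
&\simeq2\kappa+16a_3+a_4-2a_5+8a_5''+6a_6,\\
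E\operatorname{tr}(\Delta^2\Xi)&\simeq E\{\operatorname{tr}(x^2\nu)-|Tx|^2\}\simeq-8a_3-2a_5'',\\
E\operatorname{tr}\{P(K-I)\}&\simeq-E\operatorname{tr}(P\Delta)+E\operatorname{tr}(P\Delta^2)\simeq a_4+2a_5 .
\end{aligned}$$
It also yields $E\operatorname{tr}\Delta^j\simeq E\operatorname{tr}x^j$ for $j=3,4$, and $E\operatorname{tr}(\Delta^3\Xi)\simeq0$.

*The two discrepancies.* Let $\phi=(u+v)'X'KX(u+v)$. The independence of $u$ and $z$ gives $E\phi\simeq p+1+a_4+2a_5+2a_6$. Direct substitution shows that
$$\begin{aligned}
\mathrm{KL}&=\log|I+\Delta|+\operatorname{tr}(K-I)+\phi,\\
\mathrm{KL}-\mathrm{LR}&=2\{\log|I+\Delta|+\operatorname{tr}(K-I)\}+\operatorname{tr}\{(K-I)(\Delta+\Xi)\}+\phi+|v|^2-|u|^2 .
\end{aligned}$$
We add $\operatorname{tr}(K\Delta K\Xi)=0$ to the second line and expand both lines:
$$\begin{aligned}
\mathrm{KL}&\simeq\tfrac12\operatorname{tr}\Delta^2-\tfrac23\operatorname{tr}\Delta^3+\tfrac34\operatorname{tr}\Delta^4+\phi,\\
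\mathrm{KL}-\mathrm{LR}&\simeq-\tfrac13\operatorname{tr}\Delta^3+\tfrac12\operatorname{tr}\Delta^4-\operatorname{tr}(\Delta^2\Xi)+2\operatorname{tr}(\Delta^3\Xi)+\phi+|v|^2-|u|^2 .
\end{aligned}$$
Taking expectations gives $\Gamma\simeq c_2$ and
$$E\,\mathrm{KL}\simeq k+3a_1+\tfrac23a_2+14a_3+\tfrac32a_4+5a_5+5a_6 .$$
Since $B=2E\,\mathrm{KL}-\Gamma$, this proves (3.3).

Finally, by (A.3), the coordinates of $\Delta$ in the basis $C_a$ have second moment matrix $2I+O(h^2)$ and third moments $O(h)$. Taking expectations in $K=I-\Delta+\Delta^2-\Delta^3+\Delta^4K$ proves (A.1). $\square$

**Proof of Theorem 1:**

Let $e=Y-X\hat\beta$. At an interior estimate, the likelihood equations are
$$\operatorname{tr}\{\hat V^{-1}A\hat V^{-1}(\hat S-\hat V)\}=0\qquad(A\in\mathcal L).\tag{A.4}$$
The choice $A=\hat V$ gives $\ell(\hat\theta\mid Y)=d(\hat\theta,\hat\theta)$. With $K^*=(\hat V^*)^{-1}$,
$$\ell(\hat\theta^*\mid Y)-d(\hat\theta^*,\hat\theta)=\operatorname{tr}\{K^*(\hat S-\hat V)\}-2e'K^*X(\hat\beta^*-\hat\beta).$$
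The last term is odd in the bootstrap errors, so it has mean zero; this is the symmetry argument of Kackar and Harville (1981). Hence (3.1) holds with
$$\eta=\operatorname{tr}\{(E_*K^*)(\hat S-\hat V)\}.$$

Now substitute (A.1). The term $A$ drops out by (A.4). Moreover, $m\hat V^{1/2}\tilde H\hat V^{1/2}$ is (2.2) computed with the weights $m_t/m$, so it equals $H(\hat V)+O(m^{-1})$. A second use of (A.4) removes the component of $H(\hat V)$ in $\mathcal L$, and (3.2) follows.

Each $a_j$ is $O(m^{-1})$, and $a_1\ge(\operatorname{tr}\tilde H)^2/N=\kappa^2/N$. Choose the $C_a$ by Gram–Schmidt from a fixed basis. Then the blocks of $\sqrt m\,C_a$ have uniformly bounded derivatives in $V$. The derivatives of $P$ have uniformly bounded rank and operator norm. These facts give the Lipschitz assertion. $\square$

**Proof of Theorem 2:**

The proof of Lemma 1 shows that $\hat V-V_o$ and $\hat S-V_o$ are $O_p(m^{-1/2})$ as tuples. By (3.3) and the Lipschitz bound, $B(\hat V)$ and $2k+c_1(\hat V)$ both equal $B_o+O_p(m^{-3/2})$. This proves (iii).

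If the design is minimal, (3.2) gives $\eta=O_p(m^{-3/2})$. Then $\mathrm{b1}-2k$ and $\mathrm{b2}-\mathrm{b1}$ equal $c_1(V_o)$ and $c_2(V_o)$, respectively, up to $O_p(m^{-3/2})$. This proves (i).

In general, $H^\perp(V_o)$ is orthogonal to $\hat V-V_o$, so
$$\eta=2\langle H^\perp(V_o),\hat S-V_o\rangle_{V_o}+O_p(m^{-1}).$$
The tuple $\hat S$ differs by $O_p(m^{-1})$ from the within-type averages of the outer products of the true errors. The central limit theorem therefore gives $\sqrt m\,\eta\to\zeta$ in distribution. Part (ii) follows from (3.1) and (3.3). $\square$

**Proof of Theorem 3:**

As in the localization step of Lemma 1, profiling out $\beta$ changes $\ell$ by $O_p(1)$, uniformly on $\Psi$. The law of large numbers gives $\hat V\to\bar V$. Since $|X(\hat\beta-\beta_o)|=O_p(1)$, we also have $\hat S\to S$. Theorem 1 gives the limits, and $\bar\eta=0$ for a minimal design.

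If the design is not minimal, choose an interior $V$ with $H^\perp(V)\ne0$, and let $S=V+\lambda H^\perp(V)$. The point $V$ is stationary for the limiting criterion for every $\lambda$. At $\lambda=0$ it is the unique minimizer and has a positive definite Hessian. By compactness, it remains the unique minimizer for small $\lambda\neq0$. Then $\bar\eta=2\lambda\|H^\perp(V)\|_V^2\ne0$. $\square$

We now turn to the results of Section 4.

**Proof of Theorem 4:**

A congruence takes $Z_tDZ_t'+sR_t$ to $(F_tDF_t'+sI)\oplus sI_{n_t-d_t}$. We may merge the last summands into one scalar block of weight $r=\sum w_t(n_t-d_t)>0$. Thus
$$\mathcal L=\{(U+sI)\oplus s:\ U\in\mathcal U,\ s\in\mathbb R\}.$$
Condition (4.1) is equivalent to $F_tGF_t'=I$ for all $t$, that is, to $I\in\mathcal U$. In that case $\mathcal L=\mathcal U\oplus\mathbb R$, which is minimal exactly when $\mathcal U$ is.

It remains to obtain a contradiction if $\mathcal L$ is minimal and $I\notin\mathcal U$. Below, $\tau\log U$ means $\sum w_t\log|U_t|$.

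The positive semidefinite part of $I+\mathcal U$ is a nonempty closed convex set containing no line. It therefore has an extreme point $\Lambda$, and $\Lambda\neq0$. We can write $\mathcal L=\{(U+s\Lambda)\oplus s\}$. After another congruence, $\Lambda=\operatorname{diag}(I,0)$ in each type. Partition every $U$ accordingly, and put $\rho=\tau(\Lambda)>0$. Fix $U^+\in\mathcal U$ with $U^+\succeq I$.

*Step 1: the map $U\mapsto U_{22}$ is injective on $\mathcal U$.*

If $U_{12}=0$ and $U_{22}=0$, then $\Lambda\pm\lambda U\succeq0$ for small $\lambda$. Extremality then forces $U=0$.

Apply the congruence $\operatorname{diag}(I,\lambda I)$ and let $\lambda\to\infty$. The space $\mathcal L$ converges to
$$\mathcal L_\infty=\mathbb R(\Lambda\oplus1)+\mathcal W+\mathcal U_1 .$$
Here $\mathcal W$ consists of the off-diagonal parts of those $U$ with $U_{22}=0$, and $\mathcal U_1=\{\operatorname{diag}(0,U_{22})\}$. Since (2.2) is continuous in the subspace and the point, $\mathcal L_\infty$ is minimal.

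At the point $\operatorname{diag}(I,U^+_{22})\oplus1$, the three summands are orthogonal. The scalar block of $H$ is $1/(\rho+r)$, and its $11$ block is
$$\frac{I}{\rho+r}+\sum_bW_b(U_{22}^+)^{-1}W_b',$$
where the $W_b$ are the $12$ blocks of an orthonormal basis of $\mathcal W$. Every element of $\mathcal L_\infty$ has $11$ block equal to its scalar block times $I$. Hence $\mathcal W=0$, which proves the claim.

*Step 2: a conserved quantity.*

Let $g(V)$ be the Gram matrix of a fixed basis of $\mathcal L$. Differentiation gives $\partial_A\log\det g=-2\langle H,A\rangle_V$. Let $s(A)$ denote the scalar block of $A$, and define $\xi\in\mathcal L$ by $\langle\xi,A\rangle_V=s(A)$ for $A\in\mathcal L$. Because $H\in\mathcal L$,
$$\langle H,\xi\rangle_V=s(H)=\frac{\sum_as(A_a)^2}{s(V)}=\frac{s(\xi)}{s(V)}.$$
Therefore
$$\partial_\xi\log(s^2\det g)=0.\tag{A.5}$$

Let $\Omega_0$ be the set of functionals $U\mapsto\tau(KU)$ on $\mathcal U$ with $K\succ0$. Let $\Omega_1$ be the set of functionals $U\mapsto\tau(KU_{22})$ with $K\succ0$. Both sets are convex and open, the second by Step 1.

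For $\omega\in\Omega_0$ and $s\ge0$, the function $\omega(U)-\tau\log(U+s\Lambda)$ is strictly convex and has compact sublevel sets. Its minimizer $U(\omega,s)$ is smooth, and is characterized by
$$\tau\{(U+s\Lambda)^{-1}A\}=\omega(A)\qquad(A\in\mathcal U).\tag{A.6}$$
These minimizers form a central path in the sense of Nesterov and Nemirovskii (1994).

Differentiating (A.6) shows that the velocity of $s\mapsto(U(\omega,s)+s\Lambda)\oplus s$ is orthogonal to $\mathcal U\oplus0$. It is therefore a multiple of $\xi$, and by (A.5) the quantity $s^2\det g$ is constant along the path. Using a basis of $\mathcal U$ together with $\Lambda\oplus1$, a Schur complement gives
$$s^2\det g=(r+\delta^2)\det g_{\mathcal U}.\tag{A.7}$$
Here $g_{\mathcal U}$ is the Gram matrix of the basis of $\mathcal U$, and $\delta$ is the distance from $s\Lambda$ to $\mathcal U$. Both are computed in the inner product at $U+s\Lambda$.

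As $s\to0$, (A.7) tends to $r\det g_0(\omega)$, where $g_0(\omega)$ is the Gram matrix at $U_0(\omega)=U(\omega,0)$.

To find the other limit, take $\omega\in\Omega_1$, and let $U_1(\omega)$ minimize $\omega(U)-\tau\log U_{22}$. Let $g_1(\omega)$ be the Hessian of this function at its minimizer, which is positive definite by Step 1. Near $U_1(\omega)$, the matrix $(U+s\Lambda)^{-1}$ is a smooth function of $(U,1/s)$, including at $1/s=0$. Its $11$ block is $s^{-1}I+O(s^{-2})$, its off-diagonal blocks are $O(s^{-1})$, and its $22$ block is $U_{22}^{-1}+O(s^{-1})$.

The implicit function theorem thus solves (A.6) for large $s$. It shows that $\omega\in\Omega_0$ and that $U(\omega,s)\to U_1(\omega)$. The block estimates give
$$g_{\mathcal U}\to g_1(\omega),\qquad \|s\Lambda\|^2\to\rho,\qquad \langle s\Lambda,A\rangle\to0\quad(A\in\mathcal U).$$
Hence $\delta^2\to\rho$. Equating the two limits of (A.7), we obtain
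$$(r+\rho)\det g_1(\omega)=r\det g_0(\omega)\qquad(\omega\in\Omega_1\subset\Omega_0).\tag{A.8}$$

*Step 3: $\Omega_1=\Omega_0$.*

Otherwise, by connectedness, some sequence $\omega_j\in\Omega_1$ converges to a point $\omega\in\Omega_0\setminus\Omega_1$. The matrices $K_j=\{U_1(\omega_j)_{22}\}^{-1}$ are bounded, because $\tau(K_jU_{22}^+)=\omega_j(U^+)$. So the $g_1(\omega_j)$ are bounded.

The sequence $U_1(\omega_j)$ has no bounded subsequence. Indeed, a limit point would have a positive definite $22$ block and would place $\omega$ in $\Omega_1$. Yet the squared length of $U_1(\omega_j)$ under $g_1(\omega_j)$ is the constant $\tau(I_{22})$. Hence $\det g_1(\omega_j)\to0$, which contradicts (A.8).

In particular, if $U\in\mathcal U$ and $U_{22}\succ0$, then $\tau(KU)>0$ for all $K\succ0$. Thus $U\succeq0$.

*Step 4: comparison.*

We use the comparison argument familiar from Monge–Ampère equations. On $\Omega_0$, define
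$$\varphi_0(\omega)=\omega(U^+)+\max_U\{\tau\log U-\omega(U)\},\qquad \varphi_1(\omega)=\max_U\{\tau\log U_{22}-\omega(U)\}.$$
By Legendre duality, their Hessians are $g_0^{-1}$ and $g_1^{-1}$.

For a positive semidefinite matrix $U$, expansion in principal minors gives $\det(U+I)\ge\det U_{22}$. By Step 3, $U_1(\omega)\succeq0$. Trying $U=U_1(\omega)+U^+$ in the first maximum therefore shows that $\varphi_0\ge\varphi_1$.

With $K=U_0(\omega)^{-1}$, we also have $\varphi_0(\omega)\ge\tau(K-I)-\tau\log K$. So the sublevel sets of $\varphi_0$ are compact in $\Omega_0$.

For every $\lambda>0$, the function $(1+\lambda)\varphi_0-\varphi_1$ is at least $\lambda\varphi_0$, so it attains a minimum in $\Omega_0$. At that point $g_1^{-1}\preceq(1+\lambda)g_0^{-1}$. By (A.8),
$$1+\rho/r\le(1+\lambda)^{\dim\mathcal U}.$$
Letting $\lambda\to0$ contradicts $\rho>0$. $\square$

**Proof of Theorem 5:**

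We discard the types with $M_t=0$ from $\mathcal U$. We also merge the types with equal $M_t$, adding their weights. For the full space of symmetric $d\times d$ matrices with unit weight, $H(V)=\tfrac12(d+1)V$. Thus a direct sum of full spaces is minimal, and it contains $I$. By Theorem 4, the conditions in (i) and (ii) are sufficient.

*Necessity in (i).* Suppose that $M_1$ is nonsingular. By (4.1), $G=M_1^{-1}$. Change the coordinates of the random effects so that $G=F_1=I$. Then each $M_t$ is an orthogonal projection, and $F_tF_t'=I$.

Let $(F_tD_aF_t')_t$ be an orthonormal basis of $\mathcal U$ at $I$. Then $H_t=\sum_aF_tD_aM_tD_aF_t'$. Membership of $H$ in $\mathcal U$ requires $H_t=F_tH_1F_t'$, that is,
$$\sum_aF_tD_a(I-M_t)D_aF_t'=0 .$$
The summands are positive semidefinite, so $(I-M_t)D_aF_t'=0$ for all $a$. The range of $M_t$ is thus invariant under every symmetric matrix. Being nonzero, it is the whole space, and $M_t=I$.

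*Necessity in (ii).* Since $H$ is rational in $w$, the design is minimal either for all $w$ or only on a null set. Assume the former. By (4.1), two types whose $M_t$ have the same range have the same $M_t$. The ranges are therefore distinct.

Suppose that $\mathcal U$ is not the full direct sum. Choose a smallest set $J$ of types on which the projection of $\mathcal U$ is not full. Multiply the weights outside $J$ by $\lambda$, and decompose $\mathcal U$ into the elements vanishing on $J$ and their orthogonal complement. This decomposition does not depend on $\lambda$. As $\lambda\to0$, the $J$ blocks of $H$ converge to the value of $H$ for the projected space. That space is therefore minimal for all weights, and we may assume that $J$ contains all types.

Call $Q=(Q_t)$ a *relation* if $\sum\operatorname{tr}(Q_tU_t)=0$ for all $U\in\mathcal U$. Equivalently, $\sum F_t'Q_tF_t=0$. Nonzero relations exist, and by the choice of $J$, all their components are nonzero.

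Fix $t$ and a positive definite $V\in\mathcal U$. Let $\mathcal U^0$ consist of the elements supported on block $t$. For $s\neq t$, each symmetric matrix $A$ in block $s$ extends uniquely to an element of $\mathcal U$ that is orthogonal to $\mathcal U^0$ and vanishes outside blocks $s$ and $t$. Denote its $t$ block by $L_sA$. This extension does not depend on the weights.

Pair $H$ with a relation $Q$, and let $w_t\to0$. The contribution of $\mathcal U^0$ is exactly proportional to $1/w_t$, while the remainder converges. Both the contribution and the limit must therefore vanish. The limit is linear in the variables $1/w_s$, so for each $s\ne t$,
$$\tfrac12(d_s+1)\operatorname{tr}(Q_sV_s)+\sum_a\operatorname{tr}\{Q_t(L_sA_a)V_t^{-1}(L_sA_a)\}=0.\tag{A.9}$$
Here the $A_a$ form an orthonormal basis of block $s$ at $V_s$, with unit weight.

Suppose that $\mathcal U^0$ had an element $U^0$ with positive definite $t$ block. Replace $V$ by $V+\lambda U^0$ and let $\lambda\to\infty$. The map $L_s$ converges, since orthogonality is unaffected by rescaling $V_t$. The sum in (A.9) then tends to zero. This gives $\operatorname{tr}(Q_sV_s)=0$ for all $V$, so $Q_s=0$ for every relation, a contradiction.

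By separation, some nonzero $Q_t\succeq0$ therefore annihilates $\mathcal U^0$. It extends to a relation $Q$. Now (A.9) gives $\operatorname{tr}(Q_sV_s)\le0$ for all $V_s\succ0$, so $Q_s\preceq0$ for each $s\ne t$. Hence
$$F_t'Q_tF_t=\sum_{s\ne t}F_s'(-Q_s)F_s$$
is a sum of nonzero positive semidefinite matrices. The ranges of $M_s$ and $M_t$ must then intersect in some dimension $j\geq1$. The pair $\{s,t\}$ is consequently not full, and so $J=\{s,t\}$.

After a congruence, $\mathcal U$ consists of all pairs of symmetric matrices with a common leading $j\times j$ block. Congruence by block Cholesky factors preserves $\mathcal U$ and carries $I$ to any positive definite pair. It is therefore enough to test minimality at $I$. There the leading block of $H_s$ is
$$\Big\{\frac{j+1}{2(w_s+w_t)}+\frac{d_s-j}{2w_s}\Big\}I,$$
and the same formula holds with $s$ and $t$ interchanged. Thus $\mathcal U$ is minimal exactly when
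$$\frac{d_s-j}{w_s}=\frac{d_t-j}{w_t}.$$
This establishes the example following Theorem 5. The equality holds for all weights only if $d_s=d_t=j$, which contradicts the distinctness of the ranges. $\square$
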